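# Even pairs and the inapproximability of the lift-and-project ranks of graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the number of Lovász–Schrijver iterations needed to reach the stable set polytope of a graph cannot be estimated efficiently, unless P = NP. For every fixed $\varepsilon>0$, it is NP-hard to distinguish $n$-vertex graphs for which one iteration of the weakest operator $N_0$ suffices from graphs that need $n^{1-\varepsilon}$ iterations of the semidefinite operator $N_+$, and as many levels of the Lasserre hierarchy. This holds even for triangle-free graphs of maximum degree 4. Consequently, for every fixed $k\ge1$ and each of $N_0$, $N$ and $N_+$, recognizing the graphs of rank at most $k$ is coNP-hard. The proof rests on a decomposition theorem: gluing any number of graphs along even pairs creates no new facets. We also show that stretching the vertices of $K_n$ can produce graphs of rank $\Theta(n^2)$, which disproves a conjecture of Lipták and Tunçel.

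**Key words.** Stable set problem – Lift-and-project – Even pair – Lasserre hierarchy – Hardness of approximation

## 1. Introduction

The procedures $N_0$, $N$ and $N_+$ of Lovász and Schrijver [21] assign three ranks $r_0\ge r\ge r_+$ to every graph. When one of them is bounded, the weighted stable set problem is solvable in polynomial time. Lipták and Tunçel [20] set out to understand the graphs of small rank through graph operations and excluded substructures. We prove that, unless NP = coNP, these graphs have no good characterization, even if the rank may be misjudged by a factor of $n^{1-\varepsilon}$.

Section 2 contains the definitions and an account of earlier work.

In Section 3 we consider a graph that is a union of pieces in which the shared vertices form even pairs. We prove that its rank is the largest rank of a piece. In contrast to clique cutsets, the pieces need not be arranged like a tree.

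Section 4 deals with stretching. We obtain graphs of maximum degree 3 and linear rank, and place them inside stretchings of $K_n$. Conjecture 24 of [20] asserts that every stretching of $K_n$ has $N_0$- and $N$-rank $n-2$. We find that the maximum is $\Theta(n^2)$ for all three ranks.

In Section 5 we turn a Boolean formula into a graph of rank 1 with two terminals. The terminals are joined by an induced odd path exactly when the formula is satisfiable.

In Section 6 we substitute this graph for every edge of a graph of linear rank. This gives the main result, Theorem 11: it is NP-hard to distinguish $r_0(G)=1$ from $r_+(G)\ge |V(G)|^{1-\varepsilon}$. We then derive consequences for recognition problems and for extension complexity.

## 2. Notations and basic properties

Graphs are finite and simple. For $G=(V,E)$, let $STAB(G)$ be the convex hull of the incidence vectors of the stable sets, and let
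$$FRAC(G):=\{x\in[0,1]^V : x_u+x_v\le1 \text{ for all } uv\in E\}.$$

For a compact convex set $P\subseteq[0,1]^V$, let $\hat P$ be the cone generated by the vectors $\binom1x$ with $x\in P$. A point $x$ belongs to $N_0(P)$ if some matrix $Y$, indexed by $\{0\}\cup V$, satisfies
$$Ye_0=Y^Te_0=\operatorname{diag}(Y)=\binom1x,\qquad Ye_v,\ Y(e_0-e_v)\in\hat P\quad(v\in V).$$
Requiring $Y$ to be symmetric defines $N(P)$. Requiring it also to be positive semidefinite defines $N_+(P)$. We write $N_0^k(G)$, $N^k(G)$ and $N_+^k(G)$ for the $k$th iterates on $FRAC(G)$. The ranks $r_0(G)$, $r(G)$ and $r_+(G)$ are the least values of $k$ for which the respective set equals $STAB(G)$.

Add to the system defining $FRAC(G)$ the inequality $\sum_{v\in C}x_v\le(|C|-1)/2$ for every odd cycle $C$. The graph is *t-perfect* if the resulting system defines $STAB(G)$, and *strongly t-perfect* if the system is totally dual integral. Equivalently, $G$ is strongly t-perfect if every integral inequality valid for $STAB(G)$ is a nonnegative integer combination of these inequalities and $0\le1$. The graph is *h-perfect* if the system defines $STAB(G)$ once the clique inequalities are included.

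We use the following facts from [20, 21].

**Lemma 1.**

(a) *None of the three ranks increases when a vertex is deleted, and $r_0$ drops by at most one.*

(b) *Each of the three ranks is zero exactly for bipartite graphs.*

(c) *The conditions $r_0(G)\le1$ and $r(G)\le1$ are both equivalent to t-perfection. Every h-perfect graph has $r_+(G)\le1$.*

Our lower bounds also hold for the Lasserre hierarchy. Let $\mathcal A_G$ be the algebra of real polynomials in the variables $x_v$, modulo the relations $x_v^2=x_v$ for $v\in V$ and $x_ux_v=0$ for $uv\in E$. A *functional of order $k$* is a linear functional $\mathcal E$ on the elements of degree at most $2k$ such that $\mathcal E(1)=1$ and $\mathcal E(f^2)\ge0$ whenever $\deg f\le k$. Let $L_k(G)$ be the set of the vectors $(\mathcal E(x_v))_{v\in V}$ arising from these functionals. The *Lasserre rank* $r_L(G)$ is the least $k\ge1$ with $L_k(G)=STAB(G)$. The next comparison is due to Laurent [17].

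**Lemma 2.** *For every graph $G$ we have $r_0(G)\ge r(G)\ge r_+(G)\ge r_L(G)-1$.*

*Proof.* The first two inequalities follow from the definitions. For the third we show that $L_{k+1}(G)\subseteq N_+^k(G)$. The elements $x_v$, $1-x_v$ and $1-x_u-x_v$ (for $uv\in E$) equal their own squares, which settles $k=0$.

Let $\mathcal E$ have order $k+1\ge2$. Put $x_0:=1$ and $Y_{uv}:=\mathcal E(x_ux_v)$, so that $Y$ is positive semidefinite. Let $\lambda$ be $x_v$ or $1-x_v$, and let $y$ be $Ye_v$ or $Y(e_0-e_v)$ accordingly. If $\mathcal E(\lambda)=0$, then $y=0$. Otherwise $f\mapsto\mathcal E(\lambda f)/\mathcal E(\lambda)$ has order $k$, and by induction $y$ lies in the cone of $N_+^{k-1}(G)$. □

Much of the earlier work concerns rank 1. Gerards and Schrijver [14] proved that graphs without an odd-$K_4$ are t-perfect, and Gerards [13] proved that they are strongly t-perfect. Here an odd-$K_4$ is a subdivision of $K_4$ in which all four triangles have become odd cycles. Polynomial algorithms recognize t-perfection in claw-free graphs [6] and in fork-free graphs [7]. A description of the graphs with $r_+\le1$ has been conjectured; see [4].

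At the other extreme, Au and Tunçel [2] showed that the bound $r_+(G)\le|V|/3$ of [20] is attained. Linear lower bounds for the Lasserre hierarchy go back to Grigoriev [15] and Schoenebeck [23]. The operators $N_0$ and $N$ were separated on graphs in [1]. Our main theorem shows that it is hard to tell which of the two extremes a given graph is close to.

## 3. A decomposition along even pairs

Two vertices form an *even pair* if every induced path between them has even length. In particular, they are not adjacent. A set of vertices is *even* if any two of its members form an even pair.

We call $G$ an *even union* of its subgraphs $H_1,\dots,H_m$ if $G=H_1\cup\dots\cup H_m$ and there is a set $T\subseteq V(G)$ such that

- every vertex that lies in more than one $H_i$ belongs to $T$, and
- $T_i:=T\cap V(H_i)$ is an even set of $H_i$ for every $i$.

Then $T$ is stable and every $H_i$ is an induced subgraph of $G$.

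Chvátal [8] described the stable set polytope of a graph with a clique cutset. Barahona and Mahjoub [3] treated cutsets of two vertices, where new facets generally appear. For even unions there are none.

**Theorem 3.** *Let $G$ be an even union of $H_1,\dots,H_m$. Every integral inequality valid for $STAB(G)$ is a sum of integral inequalities, each valid for one of the polytopes $STAB(H_i)$. In particular,*
$$STAB(G)=\{x : x|_{V(H_i)}\in STAB(H_i)\text{ for } i=1,\dots,m\}.$$

Fix $w\in\mathbb Z^{V(G)}$ and write $w(S):=\sum_{v\in S}w_v$. For $U\subseteq T$ define
$$f_i(U):=\max\{w(S\setminus T) : S\text{ is stable in }H_i,\ S\cap T=U\cap T_i\}.$$
The maximum exists because $T_i$ is stable. The exchange in the next proof is the usual one for even pairs (see Fonlupt and Uhry [10]).

**Lemma 4.** *Each $f_i$ is supermodular.*

*Proof.* Let $S$ and $S'$ attain $f_i(U)$ and $f_i(U')$. The set $S\triangle S'$ induces a bipartite subgraph of $H_i$. Let $Z$ be the union of those of its components that meet $T\cap(S'\setminus S)$.

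The set $Z$ does not meet $T\cap(S\setminus S')$. Otherwise, a shortest path inside one component would be an induced odd path of $H_i$ between two vertices of $T_i$. Hence the stable sets $S\triangle Z$ and $S'\triangle Z$ meet $T$ in $(U\cup U')\cap T_i$ and $U\cap U'\cap T_i$, respectively. Their incidence vectors have the same sum as those of $S$ and $S'$. Therefore
$$f_i(U\cup U')+f_i(U\cap U')\ge f_i(U)+f_i(U').\qquad\square$$

A set function is *modular* if it is an affine function of the incidence vector. We need the separation theorem of Frank [11].

**Theorem 5.** *Let $f\le h$ be integer-valued functions on the subsets of a finite set, with $f$ supermodular and $h$ submodular. Then there is an integer-valued modular function $g$ with $f\le g\le h$.*

*Proof (of Theorem 3).* Let $w^Tx\le\beta$ be integral and valid for $STAB(G)$. For $U\subseteq T$, choose sets attaining $f_1(U),\dots,f_m(U)$. Their union is stable in $G$, so
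$$w(U)+\sum_{i=1}^m f_i(U)\le\beta\qquad(U\subseteq T).\tag{1}$$

We replace the functions $f_i$ in (1), one at a time, by integer-valued modular functions $g_i\ge f_i$. Suppose that $g_1,\dots,g_{i-1}$ have been chosen and that the inequality still holds. Then
$$h:=\beta-w-\sum_{j<i}g_j-\sum_{j>i}f_j$$
is submodular by Lemma 4, and $f_i\le h$. Theorem 5 gives an integer-valued modular function $g$ between them. Put
$$g_i(U):=\min\{g(U') : U'\subseteq T,\ U'\cap T_i=U\cap T_i\}.$$
This function is modular and depends only on $U\cap T_i$. Since $f_i$ also depends only on $U\cap T_i$, we have $f_i\le g_i\le g\le h$. Thus the replacement preserves the inequality.

Regard $g_i$ as an affine function of $x|_{T_i}$ with integer coefficients. Since $g_i\ge f_i$, the inequality
$$\sum_{v\in V(H_i)\setminus T}w_vx_v-g_i(x)\le0\tag{2}$$
is valid for $STAB(H_i)$. After all replacements, (1) says that
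$$\sum_{v\in T}w_vx_v+\sum_{i=1}^m g_i(x)\le\beta\tag{3}$$
is valid for $[0,1]^T$. So (3) is a nonnegative integer combination of $0\le1$ and the bounds $0\le x_v\le1$, each of which is valid for some $STAB(H_i)$. The sum of (3) and the $m$ inequalities (2) is $w^Tx\le\beta$. □

**Corollary 6.** *If $G$ is an even union of $H_1,\dots,H_m$, then $r_0(G)=\max_i r_0(H_i)$, and likewise for $r$ and $r_+$. If every $H_i$ is strongly t-perfect, then so is $G$.*

*Proof.* Lemma 1(a) gives $r_0(G)\ge\max_i r_0(H_i)$. By induction on $k$, using principal submatrices, the restriction to $V(H_i)$ of a point of $N_0^k(G)$ lies in $N_0^k(H_i)$. Theorem 3 now gives the reverse inequality. The same argument applies to $N$ and $N_+$. The last assertion follows from the integrality in Theorem 3. □

## 4. Stretching and graphs of high rank

A *model* of a graph $H$ in $G$ is a family of disjoint sets $W_v\subseteq V(G)$, $v\in V(H)$, with the following properties:

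- each $W_v$ induces a connected bipartite graph with sides $A_v\ne\emptyset$ and $B_v$;
- for $u\ne v$, every edge between $W_u$ and $W_v$ joins $A_u$ to $A_v$, and such an edge exists if and only if $uv\in E(H)$.

For example, suppose that $G$ has an induced subgraph obtained from $H$ by replacing each edge with an odd path. Assigning the interior of each path to one of its ends gives a model of $H$.

The next lemma adapts the substitution of [20, Lemmas 17 and 26] to the Lasserre hierarchy.

**Lemma 7.** *If $G$ contains a model of $H$, then $STAB(H)$ is affinely isomorphic to a face of $STAB(G)$, and $r_L(G)\ge r_L(H)$.*

*Proof.* Define an injective affine map $\Lambda:\mathbb R^{V(H)}\to\mathbb R^{V(G)}$ by
$$\Lambda(x)_z:=\begin{cases}x_v&\text{if }z\in A_v,\\ 1-x_v&\text{if }z\in B_v,\\ 0&\text{if $z$ lies in no set }W_v.\end{cases}$$
Let $F$ be the face of $STAB(G)$ on which all coordinates outside the model vanish and all edge inequalities inside the sets $W_v$ are tight. A stable set in $F$ meets each $W_v$ in $A_v$ or in $B_v$. A choice of sides is stable exactly when the vertices $v$ that choose $A_v$ form a stable set of $H$. Thus $F=\Lambda(STAB(H))$. Every point $\Lambda(x)$ satisfies the equations of $F$, so $\Lambda(x)\in STAB(G)$ implies $x\in STAB(H)$.

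Substituting $\Lambda(x)$ respects the relations of $\mathcal A_G$. It therefore gives a homomorphism $\mathcal A_G\to\mathcal A_H$ that does not raise degrees, and so $\Lambda(L_k(H))\subseteq L_k(G)$. Hence $L_k(G)=STAB(G)$ implies $L_k(H)=STAB(H)$. □

We need explicit sparse graphs of linear rank. They come from Grigoriev's functional for parity systems [15] and the conflict graph of Feige et al. [9]. We include the argument for completeness.

**Lemma 8.** *There is a constant $C$ such that, for every $N\ge1$, one can construct in time polynomial in $N$ a graph $R_N$ of maximum degree at most 3 with*
$$N\le|V(R_N)|\le CN\qquad\text{and}\qquad r_L(R_N)\ge N/C.$$

*Proof.* Since $r_L\ge1$, we may assume that $N$ is large. By [12], for an absolute constant $\gamma>0$, we can construct a graph $X$ on $M=\lceil\sqrt N\rceil^2$ vertices, of maximum degree at most 8, with $|\delta(U)|\ge\gamma|U|$ whenever $|U|\le M/2$. Here $\delta(U)$ is the set of edges leaving $U$.

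Choose signs $\sigma_u$, $u\in V(X)$, with product $-1$. For $y\in\{\pm1\}^{E(X)}$ write $y^F:=\prod_{e\in F}y_e$. Multiplying the equations
$$y^{\delta(u)}=\sigma_u\qquad(u\in V(X))\tag{4}$$
shows that they have no common solution.

Let $d:=\lfloor\gamma M/8\rfloor$. A cut with at most $2d$ edges has a unique shore with at most $M/4$ vertices, which we call its small shore. For $|F|\le2d$, put $\mathcal E(y^F):=\prod_{u\in U}\sigma_u$ if $F$ is a cut with small shore $U$, and $\mathcal E(y^F):=0$ otherwise.

Call two edge sets of size at most $d$ equivalent if their symmetric difference is a cut. Let $F,F',F_0$ be equivalent. The symmetric difference of the small shores of $F\triangle F_0$ and $F'\triangle F_0$ has at most $M/2$ vertices, so it is the small shore of $F\triangle F'$. Therefore
$$\mathcal E(y^Fy^{F'})=\mathcal E(y^Fy^{F_0})\,\mathcal E(y^{F'}y^{F_0}).$$
The matrix $(\mathcal E(y^Fy^{F'}))_{|F|,|F'|\le d}$ is thus block diagonal, with positive semidefinite blocks of rank one. So $\mathcal E(f^2)\ge0$ whenever $\deg f\le d$.

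Let $H$ have a vertex $(u,\alpha)$ for each $u\in V(X)$ and each $\alpha\in\{\pm1\}^{\delta(u)}$ that satisfies the equation of $u$. Two vertices are adjacent if they disagree on an edge of $X$. Since (4) has no solution, stable sets of $H$ have fewer than $M$ vertices.

The substitution $x_{u,\alpha}\mapsto\prod_{e\in\delta(u)}(1+\alpha_ey_e)/2$ respects the relations of $\mathcal A_H$. It turns $\mathcal E$ into a functional of order $\lfloor d/8\rfloor$. It also sends $\sum_\alpha x_{u,\alpha}$ to $(1+\sigma_uy^{\delta(u)})/2$, on which $\mathcal E$ equals 1. The resulting point has coordinate sum $M$, so $r_L(H)>\lfloor d/8\rfloor$.

The graph $H$ has bounded degree and between $M$ and $128M$ vertices. Replace each vertex of degree $j\ge1$ by a path on $2j-1$ vertices, and attach its $j$ edges to the $j$ vertices in odd positions. The new graph $R_N$ has maximum degree at most 3 and $O(M)$ vertices, and it contains a model of $H$. Lemma 7 completes the proof. □

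We recall the *stretching* operation of [20]. A vertex $v$ is split into two adjacent vertices $v_1,v_2$, and its edges are divided between them in two nonempty classes. Then either (i) the edge $v_1v_2$ is subdivided once, or (ii) each of the other edges at $v_2$ is subdivided once. A *stretching of $K_n$* is a graph obtained from $K_n$ by finitely many such operations.

**Theorem 9.** *Every stretching $G$ of $K_n$ has $r_0(G)\le\lfloor(n-1)^2/4\rfloor$. There is a constant $c>0$ such that, for all large $n$, some stretching $G$ of $K_n$ has $r_+(G)\ge cn^2$. In particular, Conjecture 24 of [20] is false.*

*Proof.* A balanced 2-colouring of $K_n$ has $\lfloor(n-1)^2/4\rfloor$ monochromatic edges. This number can be preserved under stretching. In case (i), give $v_1$ and $v_2$ the colour of $v$, and give the subdividing vertex the other colour. In case (ii), give $v_1$ and the subdividing vertices the colour of $v$, and give $v_2$ the other colour. Deleting one end of every monochromatic edge leaves a bipartite graph, so Lemma 1 gives the upper bound.

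For the lower bound take $N:=\lfloor n^2/(1600C)\rfloor$, and let $R$ be $R_N$ without its isolated vertices. Their removal does not change $r_+$, so $r_+(R)\ge N/C-1$. Put $h:=\lceil\sqrt{|V(R)|}\rceil$. For large $n$ we have $h\le n/20$.

We colour $R$ greedily with $n$ colours, as is done for harmonious colourings [18]. We maintain three conditions:

- vertices at distance at most 2 have different colours;
- no colour is used more than $h$ times;
- no two edges carry the same pair of colours.

At a new vertex, these conditions exclude at most $9$, $h$ and $9h$ colours, respectively. Since $9+10h<n$, the colouring $\pi$ can be completed.

Identify the colours with the vertices of $K_n$. For $u\in V(R)$ put $E_u:=\{\pi(u)\pi(u') : uu'\in E(R)\}$. The sets $E_u$ with $\pi(u)=i$ are disjoint nonempty sets of edges at $i$. Let the remaining edges at $i$, if there are any, form one more class.

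By repeated stretchings of type (i), replace each $i$ by a path whose vertices in odd positions carry one class each. The vertices that carry the classes $E_u$ induce a copy of $R$. Lemma 1(a) gives $r_+(G)\ge N/C-1$. □

## 5. Encoding a formula in an edge

Bienstock [5] proved that it is NP-complete to decide whether two vertices are joined by an induced odd path. His method is to force two paths to advance side by side; versions with bounded degree appear in [19]. We use this method to build an instance that is bipartite apart from one edge.

**Proposition 10.** *Given a 3-CNF formula $\varphi$ with $q\ge1$ clauses, one can construct in polynomial time a graph $Q_\varphi$ with $O(q)$ vertices, and two vertices $s,t$ of degree 1, such that:*

(a) *$Q_\varphi$ is triangle-free, nonbipartite and strongly t-perfect, and its maximum degree is 4;*

(b) *$Q_\varphi$ has an odd $s$–$t$ path;*

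(c) *$Q_\varphi$ has an induced odd $s$–$t$ path if and only if $\varphi$ is satisfiable.*

*Proof.* Let the variables be $1,\dots,p$, and let variable $i$ have $m_i\ge1$ occurrences. Start with vertices $a_0,\dots,a_p$. For each $i$ and each $\tau\in\{0,1\}$ add a path
$$a_{i-1},\ u^{i,\tau}_1,\ u^{i,\tau}_2,\ \dots,\ u^{i,\tau}_{4m_i+3},\ a_i,$$
called *branch* $(i,\tau)$. Denote this graph by $D$. Let $D'$ be a disjoint copy of $D$, and write $\bar v$ for the copy of a vertex $v$. The graph $Q_\varphi$ is obtained from $D\cup D'$ as follows.

1. Add the edge $a_0\bar a_0$.
2. For each $i$ and $0\le h\le m_i$, join both copies of $u^{i,0}_{4h+1}$ to both copies of $u^{i,1}_{4h+2}$. These vertices are called *guards*.
3. Add vertices $b_0,\dots,b_q$ and the edge $a_pb_0$. For the $j$th clause add vertices $c_j,d_j$ and the edges $b_{j-1}c_j$ and $d_jb_j$. For each literal occurrence $z$ in this clause, add a vertex $z$ adjacent to $c_j$ and $d_j$.
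4. If $z$ is the $h$th occurrence of variable $i$, and the value $\tau$ makes it false, join $z$ to both copies of $u^{i,\tau}_{4h}$.
5. Add a vertex $s$ adjacent to $\bar a_p$, and put $t:=b_q$.

Give colour 0 to all $a_i,\bar a_i,c_j,d_j$, and to the interior branch vertices with even subscript. Give colour 1 to all other vertices. The only monochromatic edge is $a_0\bar a_0$, and $s,t$ have the same colour. Hence an $s$–$t$ path is odd if and only if it uses $a_0\bar a_0$.

The degree bound is immediate. There is no triangle, since $a_0$ and $\bar a_0$ have no common neighbour. The vertices $a_0,u^{1,0}_1,u^{1,1}_2,\bar u^{1,0}_1,\bar a_0$ form a 5-cycle. Every odd cycle passes through $a_0$, so there is no odd-$K_4$, and $Q_\varphi$ is strongly t-perfect by [13]. This proves (a).

Choose values $\tau_1,\dots,\tau_p$ and one occurrence in each clause. Go from $s$ backwards through the branches $(i,\tau_i)$ of $D'$, cross the edge $\bar a_0a_0$, and follow the same branches of $D$. Then pass through the chosen occurrences to $t$. This path is odd, which proves (b).

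If all chosen occurrences are true, then every edge added in steps 2 and 4 has an end outside this path. The path is then induced, which proves one direction of (c).

Conversely, let $P$ be an induced odd $s$–$t$ path. Removing $a_0\bar a_0$ splits $P$ into two *arms*, which start at $a_0$ and $\bar a_0$ and end in $\{s,t\}$. No other edge of $Q_\varphi$ joins the two arms.

We claim that, for each $i$, the arms begin with the two copies of the same branches $(1,\tau_1),\dots,(i,\tau_i)$. Suppose that they have reached $a_{i-1}$ and $\bar a_{i-1}$ in this way.

Each guard of an unused branch of an earlier variable lies outside $P$, because it is adjacent to a vertex of $P$ that already has two other neighbours on $P$. An arm that turned back into an unused branch would be led through vertices of degree 2 to such a guard. So each arm enters a branch of variable $i$ and continues to its first guard.

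The first guards of the branches $(i,0)$ and $(i,1)$ are adjacent, whichever copies we take. The two arms therefore choose the same value $\tau_i$.

Now suppose that the arms have arrived at interior vertices $v$ and $\bar v$ of this branch. Every neighbour of $v$ outside its branch is also adjacent to $\bar v$, and so cannot lie on the arm through $v$. The same holds with $v$ and $\bar v$ exchanged. Both arms must advance along the branch, and they reach $a_i$ and $\bar a_i$. This proves the claim.

The only neighbour of $s$ is $\bar a_p$. Hence the other arm continues from $a_p$ to $t$; call this part $P^*$. Apart from $a_p$, it avoids the branches already traversed. It also avoids all guards. Finally, it avoids every occurrence that is false under $\tau_1,\dots,\tau_p$, since such an occurrence would be a third neighbour on $P$ of a branch vertex.

Delete all these vertices, keeping $a_p$. The unused branches fall into segments, each containing at most one vertex whose subscript is divisible by 4. A segment adjacent to $a_p$ contains no such vertex. So each segment has at most one remaining neighbour outside itself, and $P^*$ cannot enter it.

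It follows that $P^*$ passes through an occurrence in every clause, and all these occurrences are true. Thus $\varphi$ is satisfiable. □

## 6. On the complexity of the ranks

For a graph $R$ of maximum degree at most 3, let $R(\varphi)$ be obtained by replacing each edge $uv$ with its own copy of $Q_\varphi$, identifying $s$ with $u$ and $t$ with $v$. This graph is triangle-free and has maximum degree at most 4. Proposition 10 yields the following alternative.

- **(U)** If $\varphi$ is unsatisfiable, then $s,t$ is an even pair of $Q_\varphi$. So $R(\varphi)$ is an even union, with $T=V(R)$, of the copies of $Q_\varphi$ and the isolated vertices of $R$. By Corollary 6 it is strongly t-perfect.
- **(S)** If $\varphi$ is satisfiable, choose an induced odd $s$–$t$ path in each copy. Together with $V(R)$, these paths induce a graph obtained from $R$ by replacing each edge with an odd path. So $R(\varphi)$ contains a model of $R$.

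**Theorem 11.** *Fix $0<\varepsilon<1$. From a 3-CNF formula $\varphi$ one can construct in polynomial time a triangle-free graph $G$ of maximum degree 4 such that, with $n=|V(G)|$:*

(i) *if $\varphi$ is unsatisfiable, then $G$ is strongly t-perfect and $r_0(G)=r(G)=r_+(G)=1$;*

(ii) *if $\varphi$ is satisfiable, then $r_0(G)\ge r(G)\ge r_+(G)\ge r_L(G)-1\ge n^{1-\varepsilon}$.*

*Consequently, unless* P = NP, *none of $r_0$, $r$, $r_+$ and $r_L$ can be approximated in polynomial time within a factor of $n^{1-\varepsilon}$.*

*Proof.* Put $\ell:=|V(Q_\varphi)|$ and $N:=\lceil6C^2\ell\rceil^{\lceil1/\varepsilon\rceil}$, and let $G:=R_N(\varphi)$. The construction takes polynomial time, and
$$N\le n\le3CN\ell.$$
Since $r_L(R_N)>1$, the graph $R_N$ has an edge, so $G$ is not bipartite. Now (i) follows from (U) and Lemma 1.

If $\varphi$ is satisfiable, then (S) and Lemmas 7 and 8 give
$$r_L(G)\ge\frac NC\ge\frac{n}{3C^2\ell}.\tag{5}$$
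By the choice of $N$ we have $n^\varepsilon\ge6C^2\ell$. Thus $r_L(G)\ge2n^{1-\varepsilon}\ge n^{1-\varepsilon}+1$, and Lemma 2 gives (ii).

For the last assertion, apply the construction with $\varepsilon/2$ and note that $r_L(G)\le2$ in case (i). □

The exponent is best possible, since all four ranks are at most $n$. Under the Exponential Time Hypothesis, the gap comes within a polylogarithmic factor of this bound. By [16], the hypothesis implies that satisfiability of 3-CNF formulas with $q$ clauses cannot be decided in time $2^{o(q)}$.

**Corollary 12.** *Assume the Exponential Time Hypothesis, and fix $\varepsilon>0$. No polynomial algorithm distinguishes $n$-vertex graphs with $r_0=1$ from those with $r_+\ge n/(\log_2n)^{1+\varepsilon}$.*

*Proof.* Choose a rational $\theta$ with $1/(1+\varepsilon)<\theta<1$, and use the same construction with $N:=2^{\lceil q^\theta\rceil}$. Then $n=2^{o(q)}$. For large $q$ we have $(\log_2n)^{1+\varepsilon}\ge6C^2\ell$, because $\ell=O(q)$. By (U), (5) and Lemma 2, such an algorithm would decide satisfiability in time $2^{o(q)}$. □

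Theorem 11 also applies to every class of graphs that lies between its two cases.

**Corollary 13.** *Let $\mathcal X$ be a class that contains all strongly t-perfect graphs. Suppose that, for some constants $c,\eta>0$, every $G\in\mathcal X$ satisfies $r_L(G)\le c|V(G)|^{1-\eta}$. Then membership in $\mathcal X$ is coNP-hard, even for triangle-free graphs of maximum degree 4.*

*In particular, for each fixed $k\ge1$, deciding $r_+(G)\le k$ is coNP-hard, and deciding $r_0(G)\le k$ or $r(G)\le k$ is coNP-complete.*

*Proof.* We may assume that $\eta<1$. Apply Theorem 11 with $\varepsilon=\eta/2$, repeating clauses if necessary so that $n^{\eta/2}>c$. Then $G\in\mathcal X$ if and only if $\varphi$ is unsatisfiable. The three classes of rank at most $k$ satisfy the hypothesis by Lemmas 1 and 2.

For membership in coNP, recall that for fixed $k$ the polytopes $N_0^k(G)$ and $N^k(G)$ are projections of linear systems of polynomial size [21]. Such a polytope differs from $STAB(G)$ exactly when it is not integral. In that case some integral objective of polynomial size has a fractional optimum, and this can be checked by linear programming. □

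The t-perfect graphs, the strongly t-perfect graphs and the h-perfect graphs are all covered by Corollary 13. More generally, unless NP = coNP, no property with polynomially checkable certificates can hold for all graphs of $N_0$-rank at most 1 and also force the rank to be $O(n^{1-\eta})$.

Lemma 7 produces a face, so the reduction is not tied to any hierarchy. The *linear* and *semidefinite extension complexities* of a polytope are the least number of linear inequalities, and the least order of a linear matrix inequality, needed to describe a set that projects onto it. Pelleriti and Pokutta [22, Main Theorem 4] construct in polynomial time, for all large $N$, an $N$-vertex graph of bounded degree whose stable set polytope has semidefinite extension complexity $2^{\Omega(N)}$. We use their result only in the next corollary.

**Corollary 14.** *For every fixed $0<\varepsilon<1$, it is NP-hard to distinguish $n$-vertex graphs whose stable set polytope has linear extension complexity $O(n^2)$ from those for which it has semidefinite extension complexity at least $2^{n^{1-\varepsilon}}$.*

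*Proof.* Let $H$ be the graph from [22]. Replace its vertices by paths as in Lemma 8. This gives a graph $R$ with $O(N)$ vertices and maximum degree at most 3 that contains a model of $H$. Put $G:=R(\varphi)$, so that $n=O(Nq)$.

In case (U) we have $STAB(G)=N(G)$. Since $G$ has $O(n)$ edges, the definition of $N(G)$ uses $O(n^2)$ inequalities.

In case (S), two applications of Lemma 7 show that $STAB(H)$ is affinely isomorphic to a face of $STAB(G)$. Passing to a face only adds equations, so $STAB(G)$ has semidefinite extension complexity $2^{\Omega(N)}$. It remains to take $N$ to be a sufficiently large polynomial in $q$. □

Lipták and Tunçel [20] gave examples in which deleting an edge, or subdividing it oddly, raises the rank from 1 to 2. Our construction shows, with no complexity assumption, that repeating these operations can raise the rank from 1 to a linear value.

**Theorem 15.** *There are a constant $c>0$ and arbitrarily large graphs $G$ of maximum degree 4 with $r_0(G)=1$ that have both of the following properties:*

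(a) *some spanning subgraph of $G$ has $N_+$-rank at least $c|V(G)|$;*

(b) *replacing every edge of $G$ by a path of length 3 gives a graph of $N_+$-rank at least $c|V(G)|$.*

*Proof.* Fix an unsatisfiable formula $\varphi$, and let $G:=R_N(\varphi)$ for large $N$. Then $|V(G)|=\Theta(N)$, and $r_0(G)=1$ by (U). By Proposition 10(b), we can choose an odd $s$–$t$ path in each copy of $Q_\varphi$.

Deleting all other edges makes these paths induced. Subdividing every edge twice also makes them induced, and preserves their parity. In both cases the new graph contains a model of $R_N$, and Lemmas 2, 7 and 8 apply. □

Our reduction does not reach a linear gap, because every edge of $R_N$ carries a complete copy of the formula. We leave this case open.

**Question 16.** *Is there a constant $c>0$ for which it is NP-hard to distinguish $r_0(G)=1$ from $r_+(G)\ge c|V(G)|$?*
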